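# Strong convergence of projected Landweber methods without viscosity: a generic criterion and a sharp rank threshold for positivity constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Viscosity terms are added to the CQ algorithm because its iterates may converge only weakly. We examine when such terms are needed, for a constant step size $\lambda\in(0,2/\|A\|^2)$.

Let $C$ be any closed convex subset of a separable Hilbert space, and let $A$ be any injective bounded linear operator. We prove that, for a dense $G_\delta$ set of points $\bar x\in C$, the unmodified projected Landweber method with data $A\bar x$ converges in norm to $\bar x$ from every starting point. More generally, for split feasibility problems in separable spaces, generic recovery in norm is equivalent to the density of the uniquely solvable instances. Without this hypothesis, norm convergence can fail on an open set.

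For the positive cone of $L^2$, we prove that the projected Landweber method converges in norm for all consistent data if $A$ has rank at most two, and that it can fail to do so if $A$ has rank three. The counterexample is a method of alternating projections. It gives a negative answer to a question of Bauschke and Borwein.

**AMS Subject Classification:** 47J25; 47H09; 65J20; 54E52

**Keywords:** split feasibility problem; CQ algorithm; projected Landweber method; generic strong convergence; positive cone; alternating projections

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets with metric projections $P_C,P_Q$, and let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$
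We denote its solution set by $\Gamma$. Byrne's CQ algorithm [2] is
$$x_{n+1}=P_C\big(x_n-\lambda A^*(I-P_Q)Ax_n\big),\qquad x_0\in C,\quad 0<\lambda<2/\|A\|^2. \tag{1.2}$$
For $Q=\{b\}$, problem (1.1) is a constrained linear inverse problem and (1.2) is the projected Landweber method
$$x_{n+1}=P_C\big(x_n-\lambda A^*(Ax_n-b)\big). \tag{1.3}$$

**Theorem EX** (see Eicke [3] for (1.3) and Xu [4] for (1.2)) *If $\Gamma\neq\emptyset$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

Hundal [5] constructed a closed convex cone and a hyperplane whose alternating projections do not converge in norm; see also [6]. Hence Theorem EX cannot be improved in general, and strong convergence is usually obtained by changing the algorithm. For example, Ceng and Yao [7] combined (1.2) with a Tikhonov term and a viscosity term. They obtained strong convergence criteria for a common solution of the SFP, a fixed point problem and a general system of variational inequalities.

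Hundal's cone is built for the purpose, and it is paired with one special right-hand side. His example therefore leaves two questions about the need for such modifications.

**Question 1.** When $C$ and $A$ are fixed, is the failure of norm convergence typical or exceptional among consistent data?

**Question 2.** Can it occur for the constraint $x\ge0$ with finitely many measurements?

Suppose that $AA^*=I$ and $\lambda=1$. Then (1.3) alternates the projections onto $C$ and $A^{-1}(b)$, and Question 2 is the moment problem studied by Bauschke and Borwein.

**Theorem BB** (see [8]) *Alternating projections between the positive cone of a Hilbert lattice and a closed hyperplane meeting it converge in norm.*

They left open whether this holds for every closed affine subspace of finite codimension that meets the cone. Borwein, Sims and Tam [9] gave further sufficient conditions. We know of no solution in the literature.

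We answer both questions as follows.

(i) If $\mathcal H_1$ is separable and $A$ is injective, then (1.3) with $b=A\bar x$ converges in norm from every starting point, for a dense $G_\delta$ set of $\bar x\in C$. Nothing further is assumed about $C$ or $A$. This is a special case of a necessary and sufficient criterion for systems of split feasibility constraints (Theorems 3.1 and 3.2).

(ii) If $A$ is not injective, norm convergence can fail for all $\bar x$ in a nonempty relatively open subset of $C$ (Theorem 4.3).

(iii) For the positive cone of $L^2$ and consistent data, (1.3) always converges in norm when $\operatorname{rank}A\le2$. It need not do so when $\operatorname{rank}A=3$, even if $AA^*=I$ (Theorems 4.1 and 4.2).

Generic convergence of nonexpansive iterations goes back to De Blasi and Myjak [10] and was developed extensively by Reich and Zaslavski [11]. In their basic results the mapping varies, and a typical mapping has a well-posed fixed point problem. In (i) only the data vary, and every instance may be ill-posed. For example, if $C$ is the positive cone of $\ell^2$ and $A$ is compact, then $A(\bar x+e_j)\to A\bar x$ for every $\bar x\in C$.

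## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, and $u^+,u^-$ for the positive and negative parts of $u$.

**Proposition 2.1** (see [4, 12]) *Let $K$ be a nonempty closed convex set.*

(i) *For $p\in K$, we have $p=P_Kx$ if and only if $\langle x-p,z-p\rangle\le0$ for all $z\in K$.*

(ii) *$P_K$ and $I-P_K$ are firmly nonexpansive.*

(iii) *The mapping $T$ that defines (1.2) is averaged. Thus, for some $c>0$ and all $x,x'$,*
$$\|Tx-Tx'\|^2\le\|x-x'\|^2-c\|(I-T)x-(I-T)x'\|^2.$$

**Lemma 2.1** (see [12, Chapter 5]) *Let $\Gamma$ be nonempty, closed and convex, and let $\{\|x_n-p\|\}$ be nonincreasing for every $p\in\Gamma$. If all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$. If $d(x_n,\Gamma)\to0$, then it converges in norm.*

**Lemma 2.2** (dual Hardy inequality; see [13]) *If $a_l\ge0$, then $\sum_{k\ge0}\big(\sum_{l\ge k}a_l\big)^2\le4\sum_{l\ge0}(l+1)^2a_l^2$.*

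The next lemma is the constrained form of the usual stability estimate for the Landweber method.

**Lemma 2.3** *Put $\nu=2-\lambda\|A\|^2>0$, $r(x,y)=(I-P_Q)(Ax-y)$ and $T_yx=P_C(x-\lambda A^*r(x,y))$. Then*
$$\|T_yx-T_yx'\|^2\le\|x-x'\|^2-\lambda\nu\|r(x,y)-r(x',y)\|^2, \tag{2.1}$$
$$\|T_yx-T_{y'}x'\|^2\le\|x-x'\|^2+\frac{\lambda}{\nu}\|y-y'\|^2. \tag{2.2}$$

*Proof* Let $d=r(x,y)-r(x',y')$. By Proposition 2.1(ii),
$$\langle A(x-x'),d\rangle\ge\|d\|^2-\|y-y'\|\|d\|.$$
Hence
$$\|T_yx-T_{y'}x'\|^2\le\|x-x'-\lambda A^*d\|^2\le\|x-x'\|^2-\lambda\nu\|d\|^2+2\lambda\|y-y'\|\|d\|.$$
Taking $y=y'$ gives (2.1), and maximizing over $\|d\|$ gives (2.2). □

**Lemma 2.4** *If $b\in A(C)$, then the sequence (1.3) satisfies*
$$\sum_n\|Ax_n-b\|^2<\infty,\qquad\sum_n(n+1)\|x_{n+1}-x_n\|^2<\infty,$$
$$\sum_n(n+1)^2\|x_{n+2}-2x_{n+1}+x_n\|^2<\infty.$$

*Proof* The first assertion follows from (2.1) with $x'\in\Gamma$. Put $f_n=\frac12\|Ax_n-b\|^2$ and $\delta_n=\|x_{n+1}-x_n\|$. Since $x_n\in C$, Proposition 2.1(i) gives
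$$\langle A^*(Ax_n-b),x_{n+1}-x_n\rangle\le-\delta_n^2/\lambda.$$
Therefore $(1/\lambda-\|A\|^2/2)\delta_n^2\le f_n-f_{n+1}$. Multiplying by $n+1$ and summing by parts proves the second assertion. Finally, Proposition 2.1(iii) gives
$$c\|x_{n+2}-2x_{n+1}+x_n\|^2\le\delta_n^2-\delta_{n+1}^2.$$
Multiply by $(n+1)^2$ and sum by parts again. □

## 3 Cyclic CQ methods and their generic convergence criteria

For $i=1,\dots,N$, let $A_i$ be a nonzero bounded linear operator from $\mathcal H_1$ to a Hilbert space, and let $Q_i$ be a nonempty closed convex subset of that space. Give
$$Z=C\times Q_1\times\dots\times Q_N$$
the metric of the Hilbert product. To $z=(\bar x,q_1,\dots,q_N)\in Z$ we associate the data $y_i(z)=A_i\bar x-q_i$ and the solution set
$$\Gamma(z)=\{x\in C: A_ix\in y_i(z)+Q_i,\ i=1,\dots,N\}.$$
Thus $\bar x\in\Gamma(z)$, and every consistent system of translates of the sets $Q_i$ arises in this way.

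**Algorithm 3.1** Fix $\lambda_i\in(0,2/\|A_i\|^2)$. Put
$$r_i(x,z)=(I-P_{Q_i})(A_ix-y_i(z)),\qquad T_{i,z}x=P_C\big(x-\lambda_iA_i^*r_i(x,z)\big).$$
For $x_0\in C$, let $x_n(z)=(T_{N,z}\cdots T_{1,z})^nx_0$.

For $N=1$ this is the CQ algorithm. For $N=2$ one sweep is the fixed point mapping of a general system of variational inequalities, as in [7, Lemma 1.1], whose operators are the gradients $A_i^*r_i(\cdot,z)$.

**Theorem 3.1** *Fix $x_0\in C$. The set $\{z\in Z:\|x_n(z)-\bar x\|\to0\}$ is a dense $G_\delta$ subset of $Z$ if and only if the set*
$$W=\{z\in Z:x_n(z)\rightharpoonup\bar x\}$$
*is dense in $Z$.*

*Proof* Necessity is clear. Assume that $W$ is dense. The idea is to move the exact solution slightly towards a late iterate. This reduces the error to first order. Since the displacement is weakly small, it increases the squared distance from a given instance only to second order.

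Step 1. For every $z$, we have $\sum_n\sum_i\|r_i(x_n(z),z)\|^2<\infty$, and $\{x_n(z)\}$ converges weakly to a point of $\Gamma(z)$.

Write $x_{n,0}=x_n(z)$ and $x_{n,i}=T_{i,z}x_{n,i-1}$. By (2.1), no substep increases the distance to any point of $\Gamma(z)$, and $\sum_n\|r_i(x_{n,i-1},z)\|^2<\infty$. All these iterates lie in $C$, so
$$\|x_{n,i}-x_{n,i-1}\|\le\lambda_i\|A_i\|\,\|r_i(x_{n,i-1},z)\|.$$
As $r_i(\cdot,z)$ is Lipschitz continuous, the first assertion follows. The functions $\|r_i(\cdot,z)\|$ are convex and continuous. Hence all weak cluster points lie in $\Gamma(z)$, and Lemma 2.1 applies.

Step 2. The function
$$\varphi(z)=\lim_n\|x_n(z)-\bar x\|=\inf_n\|x_n(z)-\bar x\|$$
is upper semicontinuous.

Put $\kappa=\max_i\lambda_i/(2-\lambda_i\|A_i\|^2)$. Repeated use of (2.2) gives
$$\|x_n(z)-x_n(z')\|^2\le\kappa n\sum_i\|y_i(z)-y_i(z')\|^2. \tag{3.1}$$
Thus $\varphi$ is an infimum of continuous functions.

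Step 3. Put $L=1+\sum_i\|A_i\|^2$. For $z\in W$ and $\delta\in(0,1)$ there are $z_n\in Z$ such that
$$z_n\rightharpoonup z,\qquad\limsup_n\|z_n-z\|^2\le L\delta^2\varphi(z)^2,\qquad\liminf_n\varphi(z_n)\le(1-\delta)\varphi(z). \tag{3.2}$$

Write $x_n=x_n(z)$ and $q_{i,n}=P_{Q_i}(A_ix_n-y_i(z))$, and define
$$z_n=(1-\delta)z+\delta(x_n,q_{1,n},\dots,q_{N,n})\in Z.$$
We have
$$q_{i,n}-q_i=A_i(x_n-\bar x)-r_i(x_n,z)\rightharpoonup0.$$
Also $\|q_{i,n}-q_i\|\le\|A_i\|\|x_n-\bar x\|$, because $P_{Q_i}$ is nonexpansive. This proves the first two assertions.

Moreover, $y_i(z_n)-y_i(z)=\delta r_i(x_n,z)$. The first component of $z_n$ is $\bar x_n=(1-\delta)\bar x+\delta x_n$. By (3.1),
$$\varphi(z_n)\le\|x_n(z_n)-\bar x_n\|\le\delta\Big(\kappa n\sum_i\|r_i(x_n,z)\|^2\Big)^{1/2}+(1-\delta)\|x_n-\bar x\|.$$
By Step 1, the first term on the right has lower limit zero. This proves (3.2).

Step 4. For each $\varepsilon>0$, the set $\{\varphi<\varepsilon\}$ is dense in $Z$.

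Fix $z^*\in Z$ and $\eta>0$, and put
$$\Psi(z)=\|z-z^*\|^2+\eta\varphi(z)^2,\qquad\Psi_0=\inf_Z\Psi,\qquad\delta=\frac{\eta}{L+\eta}.$$
Then $L\delta^2+\eta(1-\delta)^2=\eta(1-\delta)$. For $z\in W$, expand $\|z_n-z^*\|^2$ around $z$ and use (3.2). The cross term tends to zero, so
$$\Psi_0\le\liminf_n\Psi(z_n)\le\Psi(z)-\eta\delta\varphi(z)^2. \tag{3.3}$$
The set $\{\Psi<\Psi_0+\eta\delta\varepsilon^2\}$ is nonempty, and it is open by Step 2. It therefore contains some $z\in W$. For this point, (3.3) gives $\varphi(z)<\varepsilon$. Since $\Psi_0\le\Psi(z^*)$, we also have
$$\|z-z^*\|^2\le\eta\big(\varphi(z^*)^2+\varepsilon^2\big).$$
As $\eta$ is arbitrary, the assertion follows.

By Baire's theorem, $\{\varphi=0\}=\bigcap_j\{\varphi<1/j\}$ is a dense $G_\delta$ subset of $Z$. □

If all starting points are considered, the criterion no longer involves the algorithm.

**Theorem 3.2** *Let $\mathcal H_1$ be separable. The following statements are equivalent:*

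(i) *the set of $z\in Z$ with $\Gamma(z)=\{\bar x\}$ is dense in $Z$;*

(ii) *the set $\mathcal G$ of $z\in Z$ such that $\|x_n(z)-\bar x\|\to0$ for every $x_0\in C$ is a dense $G_\delta$ subset of $Z$.*

*Proof* Assume (i). By Step 1 above, $W$ is dense for every $x_0$. Apply Theorem 3.1 to each point of a countable dense subset of $C$, and intersect the resulting dense $G_\delta$ sets. The iteration is nonexpansive in $x_0$, so this intersection is $\mathcal G$.

Conversely, the iteration started at a point of $\Gamma(z)$ is constant. Hence $\Gamma(z)=\{\bar x\}$ for every $z\in\mathcal G$. □

**Corollary 3.1** *Let $\mathcal H_1$ be separable, let $A$ be injective on $C$, and let $0<\lambda<2/\|A\|^2$. There is a dense $G_\delta$ set $\mathcal G\subset C$ such that the following hold for all $\bar x\in\mathcal G$ and $x_0\in C$, with $b=A\bar x$.*

(i) *The sequence (1.3) converges in norm to $\bar x$.*

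(ii) *The same is true of the sequence*
$$x_{n+1}=P_C\big(x_n-\lambda(A^*(Ax_n-b)+\alpha_nx_n)\big),$$
*whenever $\alpha_n\ge0$ and $\sum_n\alpha_n<\infty$.*

(iii) *Let $x_n^\delta$ be generated by (1.3) from data $b^\delta$ with $\|b^\delta-b\|\le\delta$. If $n(\delta)\to\infty$ and $\delta^2n(\delta)\to0$ as $\delta\to0$, then $\|x^\delta_{n(\delta)}-\bar x\|\to0$.*

*Proof* For (i), take $N=1$ and $Q_1=\{0\}$ in Theorem 3.2.

Let $T$ be the mapping in (1.3). In (ii) we have $\|x_{n+1}-Tx_n\|\le\lambda\alpha_n\|x_n\|$, and hence
$$\|x_{n+1}-\bar x\|\le(1+\lambda\alpha_n)\|x_n-\bar x\|+\lambda\alpha_n\|\bar x\|.$$
So $\{x_n\}$ is bounded, and $\sup_n\|x_{k+n}-T^nx_k\|\to0$ as $k\to\infty$. Now apply (i) with starting point $x_k$.

For (iii), (2.2) gives $\|x_n^\delta-T^nx_0\|^2\le\lambda n\delta^2/\nu$, and (i) applies again. □

**Remark 3.1** Condition (i) of Theorem 3.2 also occurs when $Q_1$ is not a singleton. Let $N=1$ and $Q_1=\{q\in L^2(0,1):|q|\le1\}$, and let $A_1$ be injective with range in $C[0,1]$. There are disjoint sets $F_+,F_-$ of arbitrarily small measure, each meeting every interval in positive measure. Hence the functions $q$ that equal $\pm1$ on some such pair $F_\pm$ are dense in $Q_1$. For these functions, $|q+A_1(x-\bar x)|\le1$ forces the continuous function $A_1(x-\bar x)$ to vanish, so $x=\bar x$.

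## 4 Projected Landweber methods with positivity constraint and their convergence criteria

**Algorithm 4.1** Let $C$ be the cone of nonnegative functions in $\mathcal H_1=L^2(\mu)$, let $b\in A(C)$, and let $0<\lambda<2/\|A\|^2$. For $x_0\in C$, put
$$x_{n+1}=\big(x_n-\lambda A^*(Ax_n-b)\big)^+.$$

**Theorem 4.1** *If $A$ has rank at most two, then Algorithm 4.1 converges in norm to a solution.*

*Proof* We may assume that $\mathcal H_2=\mathbf R^2$. By Theorem EX, it suffices to prove that $\{x_n\}$ converges in norm.

Step 1. Reduction to boundary data.

Suppose that $b$ is interior to $A(C)$. Then, for some $\varepsilon>0$, a bounded subset of $C$ is mapped onto a set containing the closed disc of radius $\varepsilon$ about $b$. If $r_n=b-Ax_n\ne0$, choose $z_n$ in that subset with $Az_n=b+\varepsilon r_n/\|r_n\|$. Then
$$\frac{\varepsilon x_n+\|r_n\|z_n}{\varepsilon+\|r_n\|}\in\Gamma.$$
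Thus $d(x_n,\Gamma)\to0$, and Lemma 2.1 applies.

Otherwise the convex cone $A(C)$ has a supporting line at $b$. After an orthogonal change of coordinates,
$$Ax=(\langle g,x\rangle,\langle h,x\rangle),\qquad g\ge0,\qquad b=(0,\beta).$$
Put $p_n=\langle g,x_n\rangle\ge0$ and $q_n=\beta-\langle h,x_n\rangle$. Both sequences belong to $\ell^2$, and
$$x_{n+1}=(x_n-\lambda p_ng+\lambda q_nh)^+. \tag{4.1}$$

Step 2. The sequence $U_n=\langle h^+,x_n\rangle$ has a nonincreasing majorant $\{M_n\}$ with $\{M_n-U_n\}\in\ell^2$.

Put
$$V_n=\beta+\langle h^-,x_n\rangle=U_n+q_n,\qquad K_n=\max\{U_n,V_n\},\qquad D_n=q_{n+1}-q_n.$$
By (4.1), $q_n\ge0$ implies $V_{n+1}\le V_n$, and $q_n\le0$ implies $U_{n+1}\le U_n$. With $J=\{n:q_nq_{n+1}<0\}$, it follows that
$$K_{n+1}\le K_n\quad(n\notin J),\qquad K_{n+1}\le K_n+|D_n|\quad(n\in J).$$

Let $n<n'$ be consecutive elements of $J$. Then $D_nD_l\le0$ for some $l\in(n,n']$, since otherwise the sequence $\{q_l\}$ could not change sign again at $n'$. Hence
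$$|D_n|\le\sum_{n\le l<n'}|D_{l+1}-D_l|.$$
If $J$ has a last element $n$, this holds with $n'=\infty$, because $D_l\to0$. Consequently,
$$R_k:=\sum_{n\in J,\ n\ge k}|D_n|\le\|h\|\sum_{l\ge k}\|x_{l+2}-2x_{l+1}+x_l\|.$$
Lemmas 2.2 and 2.4 show that $\{R_k\}\in\ell^2$. Take $M_n=K_n+R_n$.

Step 3. Put $u_n=x_n1_{\{h>0\}}$. There is a summable sequence $\varepsilon_n\ge0$ such that
$$\lambda q_nM_n\le\tfrac12\|u_{n+1}\|^2-\tfrac12\|u_n\|^2+\varepsilon_n. \tag{4.2}$$

By (4.1), we have $x_{n+1}(x_{n+1}-x_n)=\lambda x_{n+1}(q_nh-p_ng)$ pointwise. Integration over $\{h>0\}$ yields
$$\lambda q_nU_{n+1}\le\tfrac12\|u_{n+1}\|^2-\tfrac12\|u_n\|^2+\tfrac12\|x_{n+1}-x_n\|^2+\lambda p_np_{n+1}.$$
By Step 2 and Lemma 2.4, $\{M_n-U_{n+1}\}\in\ell^2$. Since $\{p_n\},\{q_n\}\in\ell^2$, (4.2) follows.

Step 4. $\sup_{t>k}\|(x_t-x_k)^+\|\to0$ as $k\to\infty$.

Let $S_n=\lambda\sum_{j<n}q_j$. Since $p_ng\ge0$, induction in (4.1) gives
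$$u_n\le u_k+\Big(S_n-\min_{k\le j\le n}S_j\Big)h^+,\qquad n\ge k. \tag{4.3}$$
The coefficient of $h^+$ is the solution of Lindley's recursion [14].

Given $t>k$, let $s$ minimize $S_j$ over $k\le j\le t$. By (4.3),
$$u_s\le u_k,\qquad u_t\le u_s+(S_t-S_s)h^+.$$
Multiply the second inequality by $u_t\ge0$ and integrate. Summation by parts then gives
$$\begin{aligned}\langle u_t,u_t-u_s\rangle&\le(S_t-S_s)M_t\\&=\sum_{n=s}^{t-1}\lambda q_nM_n-\sum_{n=s}^{t-1}(S_{n+1}-S_s)(M_n-M_{n+1})\\&\le\tfrac12\|u_t\|^2-\tfrac12\|u_s\|^2+\sum_{n\ge k}\varepsilon_n.\end{aligned}$$
Therefore
$$\|(u_t-u_k)^+\|^2\le\|u_t-u_s\|^2\le2\sum_{n\ge k}\varepsilon_n.$$
Replacing $(h,\beta)$ by $(-h,-\beta)$ gives the corresponding estimate on $\{h<0\}$. On $\{h=0\}$ the sequence $\{x_n\}$ is nonincreasing.

Step 5. $\{x_n\}$ is a Cauchy sequence.

Since $\|x_t\|\le\|x_k\|+\|(x_t-x_k)^+\|$, Step 4 shows that $\{\|x_n\|\}$ converges. The assertion now follows from
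$$\|x_t-x_k\|^2\le\|x_k\|^2-\|x_t\|^2+2\|x_t\|\,\|(x_t-x_k)^+\|.$$
□

We next show that the rank bound is sharp. As in [5, 6], we make an orbit follow a slowly turning weakly null sequence. Here the cone is prescribed, so this motion must be produced by the operator alone. The required sequence is a travelling wave whose increments, on its support, are restrictions of affine functions.

Put $t_k=k^{1/3}$, $\Delta_k=t_{k+1}-t_k$ and $\mu_i=e^{-t_{i-1}}-e^{-t_i}$. Let $E$ be the $L^2$ space of the points $t_i$, $i\ge1$, with weights $\mu_i$. It contains the functions $1$ and $t$. Define $Y:E\to\mathbf R^2$ by
$$Yu=(\langle1,u\rangle,\langle t,u\rangle),$$
and let $\{e_j\}$ be the standard basis of $\ell^2$.

**Lemma 4.1** *There are nonnegative $u_k\in E$ supported on $\{t_i:i>k\}$, affine functions $g_k$, and numbers $s_k>0$, $k\ge1$, with the following properties. Write $v_k=(u_k,s_ke_k)\in E\oplus\ell^2$ and $d_k=v_k-v_{k+1}$.*

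(i) *$g_k(t_i)=u_k(t_i)-u_{k+1}(t_i)$ for $i>k$, and $g_k(t_i)>0$ for $i\le k$.*

(ii) *$\langle g_k,u_{k+1}\rangle=s_{k+1}^2$ and $\langle d_k,v_{k+1}\rangle=0$. Moreover, $\langle d_k,v_j\rangle=\langle g_k,u_j\rangle\le0$ for $j\ge k+2$, and $\|d_k\|^2=\langle d_k,v_k\rangle=\langle g_k,u_k\rangle+s_k^2$.*

(iii) *$\{\|v_k\|\}$ is decreasing, $v_k\rightharpoonup0$, and $\gamma:=\inf_k\|v_k\|>0$.*

(iv) *$\sum_k\|Yu_k\|^2/s_k^2<\infty$.*

*Proof* For $t_k\le\tau<t_{k+1}$ and $p=0,1,2$, put
$$I_p(\tau)=\sum_{i>k}\mu_i(t_i-\tau)^p.$$
Since $\mu_i=\int_{t_{i-1}}^{t_i}e^{-s}ds$ and $\Delta_k\downarrow0$, we have $e^\tau I_p(\tau)\to p!$ as $\tau\to\infty$. The function
$$m(\tau)=\frac{\langle t,(t-\tau)^+\rangle}{\langle1,(t-\tau)^+\rangle}=\tau+\frac{I_2(\tau)}{I_1(\tau)}$$
is continuous. Between consecutive points $t_k$, its derivative is $I_0I_2/I_1^2-1$. This is positive by the Cauchy–Schwarz inequality, and it tends to $1$. Hence $m_k=m(t_k)>t_k$ is strictly increasing, and
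$$m_k-t_k\to2,\qquad m_{k+1}-m_k\sim\Delta_k\sim\tfrac13k^{-2/3}. \tag{4.4}$$

Let $c_1=1$, and define
$$c_{k+1}=c_k\frac{m_{k+2}-t_k}{m_{k+2}-t_{k+1}}>c_k,\qquad u_k=c_k(t-t_k)^+,$$
$$g_k=c_k(t-t_k)-c_{k+1}(t-t_{k+1})=(c_{k+1}-c_k)(m_{k+2}-t).$$
Then (i) holds, and
$$\langle g_k,u_j\rangle=(c_{k+1}-c_k)\langle1,u_j\rangle(m_{k+2}-m_j). \tag{4.5}$$
We may therefore put $s_1=1$ and $s_{k+1}=\langle g_k,u_{k+1}\rangle^{1/2}>0$. Assertion (ii) follows from (i) and (4.5).

By (ii), $\|v_k\|^2=\|v_{k+1}\|^2+\|d_k\|^2$. Thus $\{v_k\}$ is bounded. Each of its coordinates is eventually zero, so $v_k\rightharpoonup0$.

Let $\psi_k\in[0,\pi/2)$ be the angle between $u_k$ and $u_{k+2}$. By (4.5), $\langle u_k,u_{k+2}\rangle=\langle u_{k+1},u_{k+2}\rangle$. Hence $\|u_{k+1}\|\ge\|u_k\|\cos\psi_k$. On the other hand,
$$\sin\psi_k\le\frac{\|(t-t_k)^+-(t-t_{k+2})^+\|}{\|(t-t_k)^+\|}\le2\Delta_k\Big(\frac{I_0(t_k)}{I_2(t_k)}\Big)^{1/2}=O(\Delta_k).$$
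Since $\sum_k\Delta_k^2<\infty$, we have $\prod_k\cos\psi_k>0$. This proves (iii).

Finally, $Yu_k=c_kI_1(t_k)(1,m_k)$. By (4.4) and (4.5),
$$\frac{\|Yu_{k+1}\|^2}{s_{k+1}^2}=\frac{I_1(t_{k+1})(1+m_{k+1}^2)(m_{k+2}-t_k)}{\Delta_k(m_{k+2}-m_{k+1})}=O\big(k^2e^{-k^{1/3}}\big).$$
This proves (iv). □

Fix numbers $\eta_k\in(0,1]$ such that
$$\varepsilon:=\sum_k(2+\|d_k\|)\eta_k<\gamma/4.$$

**Lemma 4.2** *Let $\omega_j\ge0$ and $\sum_j\omega_j\le\frac12$. Put $\pi_k=1-\sum_{j\le k}\omega_j$ and*
$$p_k(\tau)=\sum_{j\le k}\omega_jv_j+\pi_k(v_{k+1}+\tau d_k),\qquad0\le\tau\le1.$$
*Let $T$ be a nonexpansive self-mapping of a Hilbert space containing $E\oplus\ell^2$. Suppose that there are $\vartheta_k\in(0,1]$ such that*
$$\|Tp_k(\tau)-p_k((1-\vartheta_k)\tau)\|\le\vartheta_k\eta_k^2\qquad\text{for all }k,\tau. \tag{4.6}$$
*Then $\{T^nv_1\}$ does not converge in norm.*

*Proof* Put $a_k=p_k(1)$. Then $a_1=v_1$ and $p_k(0)=a_{k+1}$. For $n=\lceil1/(\vartheta_k\eta_k)\rceil$, nonexpansiveness and (4.6) give
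$$\|T^na_k-a_{k+1}\|\le n\vartheta_k\eta_k^2+e^{-1/\eta_k}\|d_k\|\le(2+\|d_k\|)\eta_k.$$
Hence there are $n_k\to\infty$ with $\|T^{n_k}v_1-a_k\|\le\varepsilon$.

By Lemma 4.1(iii),
$$a_k\rightharpoonup a:=\sum_j\omega_jv_j,\qquad\liminf_k\|a_k-a\|\ge\gamma/2.$$
If $T^nv_1\to x$ in norm, then $\limsup_k\|a_k-x\|\le\varepsilon$, and so $\|a-x\|\le\varepsilon$. This gives $\gamma/2\le2\varepsilon$, a contradiction. □

Both constructions below choose $\rho_k>0$ and vectors $w_k$ inductively, with $\|w_k\|^2=\rho_k\|d_k\|^2$. Taking $\rho_k$ small enough at each stage, we can ensure that
$$\rho_k\le\tfrac12,\qquad(2+1/s_k)\|w_k\|\le2^{-k-2}\min\{1,\rho_1\eta_1^2,\dots,\rho_{k-1}\eta_{k-1}^2\}. \tag{4.7}$$
In particular,
$$\|w_k\|\le1,\qquad\sum_j\frac{\|w_j\|}{s_j}\le\frac14,\qquad\sum_{j>k}(2+1/s_j)\|w_j\|\le\frac12\rho_k\eta_k^2. \tag{4.8}$$

**Theorem 4.2** *The following statements hold.*

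(i) *On every infinite-dimensional space $L^2(\mu)$ there are a bounded operator $A:L^2(\mu)\to\mathbf R^3$ with $AA^*=I$ and a point $x_0\ge0$ such that Algorithm 4.1, with $b=0$, fails to converge in norm for every $\lambda\in(0,2)$.*

(ii) *On $\ell^2$ there are an injective compact operator $\widehat A$ and a point $x_0\ge0$ such that Algorithm 4.1, with $b=0$, fails to converge in norm for every $\lambda\in(0,2/\|\widehat A\|^2)$.*

*Proof* We work in $\mathcal H=E\oplus\ell^2\oplus\mathbf R^3$, ordered coordinatewise. This space is lattice isometric to $\ell^2$.

Step 1. Construction of the operator.

Identify $\mathbf R^2$ with $\mathbf R^2\times\{0\}\subset\mathbf R^3$, and let $e=(0,0,1)$. By Lemma 4.1(iv), we can choose $\zeta>0$ so that the operator
$$B(u,\sigma)=\zeta\Big(Yu-\sum_j\frac{\sigma_j}{s_j}Yu_j\Big),\qquad(u,\sigma)\in E\oplus\ell^2,$$
has norm at most $1/4$. Note that $Bv_k=0$. Since $g_k$ is affine, there is $\theta_k\in\mathbf R^2$ with $\zeta Y^*\theta_k=g_k$. Then
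$$B^*\theta_k=\Big(g_k,-\sum_j\frac{\langle g_k,u_j\rangle}{s_j}e_j\Big).$$

For small $\rho_k>0$, put
$$w_k=\rho_k\theta_k+\big(\rho_k\|d_k\|^2-\rho_k^2\|\theta_k\|^2\big)^{1/2}e.$$
As $\rho_k\to0$, we have $w_k/\sqrt{\rho_k}\to\|d_k\|e$. We can therefore choose the $\rho_k$ successively so that (4.7) holds and
$$\Big\|\frac{w_k}{\|w_k\|}-e\Big\|\le\frac14,\qquad\langle w_j,w_k\rangle\ge\rho_k\langle g_k,u_j\rangle\quad(j<k). \tag{4.9}$$
The first condition implies that $\langle w_j,w_k\rangle>0$ for all $j,k$.

Define
$$A_0(u,\sigma)=B(u,\sigma)+\sum_j\frac{\sigma_j}{s_j}w_j,\qquad D=(I-A_0A_0^*)^{1/2}.$$
Then $\|A_0\|\le1/2$ and $\|I-D\|\le1/4$. Choose an orthonormal basis $f_1,f_2,f_3$ of $\mathbf R^3$ with $\langle f_l,e\rangle=1/\sqrt3$, and put
$$A(u,\sigma,\xi)=A_0(u,\sigma)+\sum_{l=1}^3\xi_lDf_l.$$
We have $AA^*=A_0A_0^*+D^2=I$ and $Av_k=w_k$.

Step 2. There is $n_k\ge0$ in $\mathcal H$, vanishing on the supports of $v_k$ and $v_{k+1}$, such that
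$$A^*w_k=\rho_kd_k+n_k+\frac{\langle w_k,w_{k+1}\rangle}{s_{k+1}}(0,e_{k+1},0). \tag{4.10}$$

We compute the coordinates of $A^*w_k-\rho_kd_k$.

- Its $E$-component is $\rho_k(g_k-u_k+u_{k+1})$. By Lemma 4.1(i), this is nonnegative and vanishes at $t_i$ for $i>k$.
- For $j\notin\{k,k+1\}$, its $j$th coordinate in $\ell^2$ is $(\langle w_j,w_k\rangle-\rho_k\langle g_k,u_j\rangle)/s_j$. This is nonnegative by (4.9) if $j<k$, and by Lemma 4.1(ii) if $j\ge k+2$.
- Its $k$th coordinate is $\rho_k(\|d_k\|^2-\langle g_k,u_k\rangle-s_k^2)/s_k=0$.
- Its $(k+1)$st coordinate is $\langle w_k,w_{k+1}\rangle/s_{k+1}$, because $\langle g_k,u_{k+1}\rangle=s_{k+1}^2$.
- Its last three coordinates satisfy $\langle Df_l,w_k\rangle\ge(1/\sqrt3-1/2)\|w_k\|>0$.

This proves (4.10).

Step 3. Proof of (i).

Take all $\omega_j=0$ in Lemma 4.2. Then $Ap_k(\tau)=\tau w_k+(1-\tau)w_{k+1}$. By (4.8) and (4.10),
$$p_k(\tau)-\lambda A^*Ap_k(\tau)=p_k((1-\lambda\rho_k)\tau)-\lambda\tau n_k+r,\qquad\|r\|\le\tfrac12\lambda\rho_k\eta_k^2. \tag{4.11}$$
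The vectors $p_k((1-\lambda\rho_k)\tau)$ and $n_k$ are nonnegative and have disjoint supports. Taking positive parts in (4.11) therefore gives (4.6) with $\vartheta_k=\lambda\rho_k$. By Lemma 4.2, the orbit of $x_0=v_1$ does not converge in norm.

Every infinite-dimensional $L^2(\mu)$ contains a closed sublattice that is lattice isometric to $\ell^2$, spanned by indicators of disjoint sets. Transfer $A$ to this sublattice and extend it by zero on the orthogonal complement. Then $AA^*=I$ still holds, and the orbit is unchanged.

Step 4. Proof of (ii).

Choose positive numbers $\zeta_k\downarrow0$ with $\zeta_k^2\|v_1\|\le\frac12\rho_k\eta_k^2$. Let $\Lambda$ multiply the $k$th coordinates of $E$ and $\ell^2$ by $\zeta_k$, and the last three coordinates by $\zeta_1$. The operator $\widehat Ax=(Ax,\Lambda x)$ is compact and injective, and $\|\widehat A\|\ge1$.

The vector $p_k(\tau)$ has norm at most $\|v_1\|$ and involves only coordinates of $E$ and $\ell^2$ of index at least $k$. Replacing $A$ by $\widehat A$ thus adds at most $\frac12\lambda\rho_k\eta_k^2$ to the error in (4.11). Hence (4.6) remains valid. □

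**Corollary 4.1** *Let $C$ be the positive cone of an infinite-dimensional space $L^2(\mu)$. Alternating projections between $C$ and a closed affine subspace of codimension at most two that meets $C$ always converge in norm. For some closed linear subspace of codimension three and some starting point, they do not.*

*Proof* Write the subspace as $A^{-1}(b)$ with $AA^*=I$, and take $\lambda=1$ in Theorems 4.1 and 4.2. □

The same wave, with a different constraint set, shows that injectivity cannot be omitted from Corollary 3.1. This remains so even if convergence to any solution is accepted.

**Theorem 4.3** *There are a bounded closed convex set $C$ in a separable Hilbert space, an operator $A$ with $\|A\|\le1$, a point $x_0\in C$ and a nonempty relatively open set $O\subset C$ with the following property. For every $\bar x\in O$ and $\lambda\in(0,2)$, the sequence (1.3) with $b=A\bar x$ does not converge in norm.*

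*Proof* In $(E\oplus\ell^2)\oplus\mathbf R$, put
$$C=\Big\{\Big(\sum_j\omega_jv_j,\xi\Big):\omega_j\ge0,\ \xi\ge0,\ \xi+\sum_j\omega_j\le1\Big\},$$
and let $O$ be the part of $C$ where $\xi>1/2$. Since $v_j\rightharpoonup0$, the map $\omega\mapsto\sum_j\omega_jv_j$ is continuous from the weak-star topology of $\ell^1$ to the weak topology. Hence $C$ is weakly compact.

We choose $w_k\in\ell^2$ inductively, so that $w_1,\dots,w_k$ form a basis of $\operatorname{span}\{e_1,\dots,e_k\}$. Let $\theta_k\in\operatorname{span}\{e_1,\dots,e_{k-1}\}$ solve $\langle w_j,\theta_k\rangle=\langle d_k,v_j\rangle$ for $j<k$. Put
$$w_k=\rho_k\theta_k+\big(\rho_k\|d_k\|^2-\rho_k^2\|\theta_k\|^2\big)^{1/2}e_k,$$
with $\rho_k$ so small that the square root is positive and (4.7) holds. Then
$$\langle w_j,w_k\rangle=\rho_k\langle d_k,v_j\rangle,\qquad j\le k. \tag{4.12}$$
Define $A(u,\sigma,\xi)=\sum_j\sigma_jw_j/s_j$. Thus $\|A\|\le1$ and $Av_k=w_k$. Put
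$$n_k=\sum_{j\le k}\frac{\langle w_j,w_k\rangle}{s_j}(0,e_j,0)-\rho_kd_k.$$
By (4.12) and Lemma 4.1(ii), $\langle n_k,v_j\rangle$ is zero for $j\le k+1$ and nonnegative for $j\ge k+2$. Hence $\langle n_k,\cdot\rangle\ge0$ on $C$.

Let $\bar x=(\sum_j\omega_jv_j,\xi)\in O$, and use these $\omega_j$ in Lemma 4.2. Then $p_k(\tau)\in C$ and $\langle n_k,p_k(\tau)\rangle=0$. By Proposition 2.1(i),
$$P_C(p_k(\tau)-an_k)=p_k(\tau)\qquad\text{for all }a\ge0.$$
Furthermore,
$$Ap_k(\tau)-b=\tau\pi_kw_k+(1-\tau)\pi_kw_{k+1}-\sum_{j>k}\omega_jw_j,$$
and therefore
$$\big\|A^*(Ap_k(\tau)-b)-\tau\pi_k(\rho_kd_k+n_k)\big\|\le\sum_{j>k}(2+1/s_j)\|w_j\|\le\rho_k\eta_k^2.$$
Thus (4.6) holds with $\vartheta_k=\lambda\rho_k$. Lemma 4.2 proves the assertion with $x_0=v_1$. □

**Remark 4.1** Our results compare with the earlier ones as follows.

(i) Theorem 3.2 strengthens the weak convergence in [3, 4] to generic norm convergence, whenever the space is separable and the uniquely solvable instances are dense. Unlike the schemes in [7], it needs no viscosity term. Corollary 3.1(ii) allows the summable regularization parameters used there.

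(ii) Theorem 4.2(ii) shows that the exceptional set in Corollary 3.1 can be nonempty even for the positivity constraint.

(iii) Corollary 4.1 extends Theorem BB in $L^2(\mu)$ to codimension two and shows that no further extension is possible.

(iv) Genericity is meant in the sense of Baire category, and no rate of convergence is asserted. Theorem 4.1 concerns the case $Q=\{b\}$. The examples in Theorem 4.2 have $b=0$ and a nonzero starting point.
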